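\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\RR}{\mathbb{R}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title[Intersection of Ellipsoids]{Nearly Tight Deterministic Oracle Bounds for the Intersection of Ellipsoids Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Finding a common point of $m$ ellipsoids is a standard application of relative Lipschitz continuity. Suppose that the defining quadratic functions have Hessians of norm at most $L$ and linear parts of norm at most $B$, and that the intersection contains a point of norm at most $R$. Methods for relatively Lipschitz problems reach the residual $\eps$ after $O((\beta+\kappa)^2)$ subgradient evaluations, where $\beta=BR/\eps$ and $\kappa=LR^2/\eps$. We determine how far this estimate can be improved. For $\beta\ge8$ and in high dimension, the complexity of deterministic methods is
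$$\min\{m+\sqrt{m\kappa},\ \beta(\beta+\kappa)\},$$
up to an absolute constant and a factor $\ln(2m)$ in the summand $m$. Here the oracle returns the value, the index and the gradient of one largest function. The upper bound $O(\sqrt{m\kappa}+m\ln(2m))$ holds for any $m$ convex functions with $L$-Lipschitz gradients, for which the classical accelerated minimax method uses $O(m\sqrt\kappa)$ gradients. If the oracle does not report the index, only logarithmic factors are lost.
\end{abstract}

\maketitle

\section{Introduction}

Relative Lipschitz continuity \cite{Lu} extends the analysis of Mirror Descent to convex functions with unbounded subgradients. Adaptive methods for this class were proposed by Stonyakin, Alkousa, Titov, Savchuk and Gasnikov \cite{Source}; see also \cite{AdaMirr,Polyak}. The complexity estimate $O(\eps^{-2})$ of \cite{Source} is optimal for the class as a whole. This leaves open whether it is optimal for the problems that motivate the class.

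The main test problem of \cite{Source}, and one of the two motivating examples of \cite{Lu}, is the Intersection of Ellipsoids Problem (IEP). One looks for a point $\widehat x$ with $f(\widehat x)\le\eps$, where
\begin{equation}\label{IEP}
f(x)=\max_{1\le i\le m}f_i(x),\qquad f_i(x)=\tfrac12x^TA_ix+b_i^Tx+c_i .
\end{equation}
Let $0\preceq A_i\preceq LI$ and $\|b_i\|\le B$, and let $f(x_*)\le0$ for some $x_*$ with $\|x_*\|\le R$. The prox function used in \cite[Sect.~6.1]{Source} is
\begin{equation}\label{prox}
d(x)=\frac{L^2}4\|x\|^4+\frac{\max_i\|A_ib_i\|}3\|x\|^3+\frac{B^2}2\|x\|^2 .
\end{equation}
For the starting point $0$, the estimate of \cite[Theorem~4.1]{Source} is then of order
\begin{equation}\label{old}
(\beta+\kappa)^2,\qquad\text{where}\quad \beta=\frac{BR}\eps,\quad\kappa=\frac{LR^2}\eps .
\end{equation}
The normalized subgradient method gives the same order \cite{Grimmer}. This estimate raises two questions. The first is whether the term $\kappa^2$, which comes from the quartic part of \eqref{prox}, is necessary. The second is how the complexity depends on $m$: the experiments in \cite{Source} take $m=10$, while \eqref{old} does not involve $m$ at all.

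Several earlier results bear on the second question. Nesterov's minimax method \cite[Sect.~2.3]{Nesterov} makes $O(\sqrt\kappa)$ iterations and uses all $m$ gradients in each, that is, $O(m\sqrt\kappa)$ gradients in total. Zhang and Sra \cite{ZhangSra} and Lin and Zhang \cite{LinZhang} analyze level methods that use one subgradient per call. They treat a wider class of piecewise smooth functions under quadratic growth, and their upper bounds are also proportional to the number of pieces. A factor $\sqrt m$ appears in randomized methods for minimizing a maximum \cite{Ball}. There every evaluation of a component is counted, and the bounds depend polynomially on the Lipschitz constant of $f$. For finite sums, passing from $m\sqrt\kappa$ to $\sqrt{m\kappa}$ component evaluations requires randomization \cite{WS}.

In this paper we answer both questions for deterministic methods, up to a factor $\ln(2m)$ in a term that does not depend on $\eps$. In particular, for a maximum the order $\sqrt{m\kappa}$ is attained without randomization, although the method cannot choose which gradient it receives.

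Sect.~\ref{basic} fixes the oracle model. Sect.~\ref{lower} contains the lower bound. In Sect.~\ref{subgr} and Sect.~\ref{level} we give the methods that match its two parts. Sect.~\ref{noindex} treats an oracle that does not report the active index. The proofs are collected in the appendices.

Our results are the following.
\begin{itemize}
\item For $\beta\ge8$ and in high dimension, every deterministic method for IEP needs at least $\frac1{81}\min\{m+\sqrt{m\kappa},\beta(\beta+\kappa)\}$ oracle calls.
\item For $\beta\ge1$ and any $m$, the subgradient method with a constant step solves IEP in $\lceil8\beta(\beta+\kappa)\rceil$ calls. This is smaller than \eqref{old} by a factor of order $1+LR/B$.
\item A level method with a logarithmic barrier solves IEP in $33\sqrt{m\kappa}+7m\ln(2m)$ calls, provided that the oracle reports an active index. The bound does not depend on $B$ and holds for arbitrary convex $f_i$ with $L$-Lipschitz gradients.
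\item For $\kappa\ge1$, if only values and subgradients of $f$ are available, $O(\sqrt{m\kappa\Lambda}+m\Lambda)$ calls suffice, where $\Lambda=\ln(4\beta+8\kappa)$.
\end{itemize}

\section{Basic definitions and notations}\label{basic}

Throughout, $\|\cdot\|$ is the Euclidean norm on $\RR^n$, the numbers $L,B,R,\eps$ are positive, $\beta$ and $\kappa$ are as in \eqref{old}, and $X=\{x:\|x\|\le R\}$. An index $i$ is \emph{active} at $x$ if $f_i(x)=f(x)$.

\begin{definition}
An \emph{instance of IEP} with parameters $(m,L,B,R)$ is a collection of functions \eqref{IEP} such that $0\preceq A_i\preceq LI$ and $\|b_i\|\le B$ for all $i$, and $f(x_*)\le0$ for some $x_*\in X$. An \emph{$\eps$-solution} is a point $\widehat x\in\RR^n$ with $f(\widehat x)\le\eps$.
\end{definition}

As in \cite{Lu,Source}, the matrices may be singular. A starting point $x_0\ne0$ is handled by a shift, after which $B$ is a bound on the norms $\|\nabla f_i(x_0)\|$.

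\begin{definition}\label{oracle}
At a point $x\in\RR^n$ the \emph{oracle} returns the value $f(x)$, an active index $i$ and the gradient $\nabla f_i(x)$. A deterministic method knows $n,m,L,B,R,\eps$ and chooses each query point, as well as its output, as a function of the previous answers.
\end{definition}

The usual computation of a subgradient of \eqref{IEP} produces exactly this information. Ties between active indices may be broken by any fixed rule, for example in favor of the smallest index. We count only oracle calls, not arithmetic operations.

A function is \emph{$L$-smooth} if its gradient is $L$-Lipschitz on $\RR^n$. If $h$ is $L$-smooth and $a\le h$ on $\RR^n$ for an affine function $a$, then
\begin{equation}\label{coco}
\|\nabla h(y)-\nabla a\|^2\le2L\big(h(y)-a(y)\big)\qquad\forall y\in\RR^n .
\end{equation}
Indeed, a gradient step with step size $1/L$ from $y$ decreases the nonnegative function $h-a$ by at least $\|\nabla h(y)-\nabla a\|^2/(2L)$.

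We also use the standard description of the subgradients of a finite maximum of differentiable convex functions. Every $g\in\partial f(x)$ equals $\nabla h(x)$ for some convex combination $h$ of the functions active at $x$. Such an $h$ satisfies $h\le f$ and $h(x)=f(x)$.

\section{Lower Bound for the Intersection of Ellipsoids Problem}\label{lower}

We describe three families of instances with $R=\eps=1$, so that $L=\kappa$ and $B=\beta$. Each family consists of $p\le m$ functions $h_1,\dots,h_p$ of the variables $t$ and $x_{i,j}$, where $1\le i\le p$ and $1\le j\le K$. The first and the third families are built from the classical hard functions of \cite{NY,Nesterov}. The use of independent copies is familiar from lower bounds for finite sums \cite{AB}.

\begin{example}\label{ex1}
Let $K=1$, $p\le\beta^2/4$ and $h_i=2-\beta x_{i,1}$.
\end{example}

\begin{example}\label{ex2}
Let $K=1$, $\kappa\ge8\beta$, $p\le\beta\kappa/64$ and
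$$
h_i=2-\tfrac12\sqrt{\beta\kappa}\,x_{i,1}+\tfrac14\big(\sqrt\beta\,(2t-1)-\sqrt\kappa\,x_{i,1}\big)^2 .
$$
Where the square vanishes, $h_i$ has slope of order $\sqrt{\beta\kappa}$ in $x_{i,1}$. Its gradient at the origin nevertheless has norm only $\beta$.
\end{example}

\begin{example}\label{ex3}
Let $64pK^2\le\kappa$ and
$$
h_i=2-4t+\frac\kappa8\sum_{j=1}^K(x_{i,j-1}-x_{i,j})^2,\qquad\text{where }x_{i,0}:=\frac t{\sqrt{pK}} .
$$
\end{example}

\begin{theorem}\label{thm_lower}
Let $\beta\ge8$, let
$$
T=\min\{m+\sqrt{m\kappa},\ \beta(\beta+\kappa)\},
$$
and let $n\ge2T+1$. Every deterministic method that finds an $\eps$-solution of each instance of IEP in $\RR^n$ with parameters $(m,L,B,R)$ makes at least $T/81$ oracle calls on some instance. This remains true if a call returns all values $f_1(x),\dots,f_m(x)$ and then the gradient at $x$ of one function chosen by the method.
\end{theorem}
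\begin{proof}
See Appendix A.
\end{proof}

\begin{remark}
If $\beta\ge8$, $LR\le B$ and $m\ge\beta^2$, then $T\ge(\beta+\kappa)^2/4$. In this range the estimate \eqref{old} is optimal up to a constant.
\end{remark}

\begin{remark}
In Example \ref{ex2} we have $\|A_ib_i\|=\beta^{3/2}\sqrt{4\beta+\kappa}$, which is $o(\beta\kappa)$ as $\kappa/\beta\to\infty$. Hence the estimate obtained by simply deleting the quartic term from \eqref{prox} is false for large $m$. The correct coefficient of $R^3/\eps^2$ is of order $LB$.
\end{remark}

\section{Subgradient Method for an Arbitrary Number of Ellipsoids}\label{subgr}

The second part of the lower bound is attained by the Euclidean subgradient method with a suitable constant step.

\begin{algorithm}[!ht]
\caption{Subgradient Method for IEP.}\label{alg1}
\begin{algorithmic}[1]
\REQUIRE $x_0=0$, $\eta=\dfrac\eps{4B(B+LR)}$, $N=\lceil8\beta(\beta+\kappa)\rceil$.
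\STATE For $k=0,\dots,N-1$, take $g_k\in\partial f(x_k)$ and set $x_{k+1}=x_k-\eta g_k$.
\ENSURE $\widehat x=\frac1N\sum_{k=0}^{N-1}x_k$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm_subgr}
Let $\beta\ge1$, and let $f$ be given by \eqref{IEP} with $0\preceq A_i\preceq LI$ and $\|b_i\|\le B$. Then the output of Algorithm \ref{alg1} satisfies $f(\widehat x)\le\min_Xf+\eps$. In particular, for an instance of IEP it is an $\eps$-solution.
\end{theorem}
\begin{proof}
See Appendix B.
\end{proof}

The proof compares the iterates with a point obtained by moving $x_*$ slightly towards the origin. The move costs at most $\eps/2$ in the linear parts. In return it gives each constraint a margin proportional to its quadratic part, and this margin absorbs the growth of the subgradients.

\section{Accelerated Level Method for the Maximum of Smooth Convex Functions}\label{level}

In this section and the next, $f=\max_{i\le m}f_i$, where the $f_i$ are arbitrary convex $L$-smooth functions. Both methods run in $K$ stages. Put
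\begin{equation}\label{par}
\alpha_k=\frac2{k+1},\quad U_k=\frac{\eps(K+1)}{k+1},\quad\delta_k=\frac{\eps(K+1)}{2k},\quad\tau=\frac{\eps(K+1)}{8L}.
\end{equation}
Then $U_K=\eps$, and for $1\le k\le K$
\begin{equation}\label{rel}
U_k=(1-\alpha_k)U_{k-1}+\alpha_k\delta_k,\qquad\delta_k\ge2\tau L\alpha_k,\qquad\delta_k\ge\frac\eps2 .
\end{equation}
Let $x_0=0$. Stage $k$ queries points of the form
$$
y_k(z)=(1-\alpha_k)x_{k-1}+\alpha_kz
$$
until it finds one with value at most $U_k$. That point becomes $x_k$. This outer scheme follows Lan's acceleration \cite{Lan} of the level method \cite{LNN}. What remains is to choose $z$.

The method stores tangent planes separately for each index. Let $J$ be the set of indices with at least one stored plane. For $i\in J$ let $\ell_i\le f_i$ be the maximum of the planes stored for $f_i$. The scaled slack of a function $h$ at stage $k$ is
$$
S_k[h](z)=\frac{U_k-h(y_k(z))}{\alpha_k}.
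$$
With $H=LR^2(K+1)$ and $\psi(s)=\ln(1+H/s)$, define
\begin{equation}\label{pot}
\begin{aligned}
P&=\{z\in X:\ \ell_i(z)\le0\ \ \forall i\in J\},\\
\Phi(z)&=\frac{\|z\|^2}{2\tau}+\sum_{i\in J}\psi\big(S_k[\ell_i](z)\big).
\end{aligned}
\end{equation}
The function $\Phi$ is finite and strongly convex on $P$; see Appendix C.

\begin{algorithm}[!ht]
\caption{Accelerated Level Method with a Barrier.}\label{alg2}
\begin{algorithmic}[1]
\REQUIRE $K=\lceil\sqrt{\kappa/m}\,\rceil$, $k=1$, $x_0=0$, $J=\emptyset$.
\STATE If $P=\emptyset$, stop and report that $\min_Xf>0$.
\STATE Find $\bar z=\arg\min_{z\in P}\Phi(z)$.
\STATE Call the oracle at $y=y_k(\bar z)$ and receive $f(y)$, $j$, $\nabla f_j(y)$.
\IF{$f(y)>U_k$}
\STATE (null step) Add $j$ to $J$ and store the plane $f(y)+\langle\nabla f_j(y),\cdot-y\rangle$ for $f_j$.
\ELSE
\STATE (serious step) Set $x_k=y$. If $k=K$, stop; otherwise increase $k$ by one.
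\ENDIF
\STATE Return to line 1.
\ENSURE $\widehat x=x_K$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm_level}
Let $f_1,\dots,f_m$ be convex and $L$-smooth. Algorithm \ref{alg2} stops after at most
$$
33\sqrt{m\kappa}+7m\ln(2m)
$$
calls to the oracle of Definition \ref{oracle}. It either returns $\widehat x\in X$ with $f(\widehat x)\le\eps$ or correctly reports that $\min_Xf>0$.
\end{theorem}
\begin{proof}
See Appendix C.
\end{proof}

\begin{remark}
Logarithmic barriers are used in analytic center cutting plane methods \cite{GHV}, and repeated visits to one smooth piece are exploited in \cite{ZhangSra,LinZhang}. Our estimate for a null step replaces the old minorant of one function by a new one, as in incremental methods for finite sums \cite{SDCA,MISO}. For a maximum, such a replacement gains nothing if the old minorant has a negligible multiplier. The barrier \eqref{pot} rules this out. Since it has one term per function rather than one per plane, a change of stage lowers its minimum by at most $m$.
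\end{remark}

Theorems \ref{thm_lower}, \ref{thm_subgr} and \ref{thm_level} together give our main result.

\begin{corollary}\label{main}
Let $\beta\ge8$ and $n\ge2T+1$. Let $N^*$ be the smallest number of oracle calls in which a deterministic method finds an $\eps$-solution of every instance of IEP in $\RR^n$ with parameters $(m,L,B,R)$. Then
\begin{align*}
N^*&\ge\tfrac1{81}\min\{m+\sqrt{m\kappa},\ \beta(\beta+\kappa)\},\\
N^*&\le33\min\{m\ln(2m)+\sqrt{m\kappa},\ \beta(\beta+\kappa)\}.
\end{align*}
In particular, $N^*=\Theta(\sqrt{m\kappa})$ if $\kappa\ge m\ln^2(2m)$, and $N^*=\Theta(\beta(\beta+\kappa))$ if $m\ge\beta(\beta+\kappa)$.
\end{corollary}

The leading term of Theorem \ref{thm_level} is unchanged when no target value is known.

\begin{corollary}\label{cor_min}
Let $f_1,\dots,f_m$ be convex and $L$-smooth. A point $\widehat x\in X$ with $f(\widehat x)\le\min_Xf+\eps$ can be found deterministically with
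$$O\big(\sqrt{m\kappa}+m\ln(2m)\ln(2+\kappa)\big)$$
calls to the oracle of Definition \ref{oracle}.
\end{corollary}
\begin{proof}
See Appendix D.
\end{proof}

\begin{remark}
Suppose that $f^*=\min_{\RR^n}f$ is attained and known, and that $f(x)-f^*\ge\frac\mu2\operatorname{dist}(x,\arg\min f)^2$ for all $x$. Given a point with residual $\Delta$, apply Algorithm \ref{alg2} to $f-f^*$ on the ball of radius $\sqrt{2\Delta/\mu}$ around it, with $\eps=\Delta/2$. Then $\kappa=4L/\mu$, so each halving of the residual costs $O(\sqrt{mL/\mu}+m\ln(2m))$ calls.
\end{remark}

\section{Accelerated Cutting Plane Method without the Active Index}\label{noindex}

Now let the oracle return only $f(x)$ and an arbitrary subgradient of $f$ at $x$, as in \cite{Source}. The planes can no longer be grouped by index. We keep the parameters \eqref{par} and choose $z$ by the center of gravity rule of Levin and Newman \cite{Levin,Newman}, with a Gaussian measure in place of volume. Let $\Gamma$ be the centered Gaussian measure on $\RR^n$ with covariance $\sigma^2I$, where $\sigma^2=\tau/2$.

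\begin{algorithm}[!ht]
\caption{Accelerated Gaussian Center of Gravity Method.}\label{alg3}
\begin{algorithmic}[1]
\REQUIRE $\Lambda=\ln(4\beta+8\kappa)$, $K=\lceil\sqrt{\kappa/(m\Lambda)}\,\rceil$, $k=1$, $x_0=0$, $P=\RR^n$.
\STATE Let $\bar z$ be the barycenter of $\Gamma$ restricted to $P$.
\STATE If $\|\bar z\|>2R$, set $g=\bar z$ and go to line 5.
\STATE Call the oracle at $y=y_k(\bar z)$ and receive $f(y)$ and $g\in\partial f(y)$.
\STATE If $f(y)\le U_k$, set $x_k=y$; then stop if $k=K$, and otherwise increase $k$ by one and return to line 1.
\STATE (cut) Replace $P$ by $P\cap\{z:\langle g,z-\bar z\rangle\le0\}$ and return to line 1.
\ENSURE $\widehat x=x_K$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm_gauss}
Let $f_1,\dots,f_m$ be convex and $L$-smooth with $\|\nabla f_i(0)\|\le B$. Suppose that $f(x_*)\le0$ for some $x_*\in X$ and that $\kappa\ge1$. Then Algorithm \ref{alg3} returns a point with $f(\widehat x)\le\eps$ after at most $24\sqrt{m\kappa\Lambda}+3m\Lambda$ evaluations of $f$ and a subgradient.
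\end{theorem}
\begin{proof}
See Appendix E.
\end{proof}

The condition $\kappa\ge1$ can always be met by increasing $L$. Theorem \ref{thm_lower} also applies to this weaker oracle, and Algorithm \ref{alg1} uses no indices. Thus, under the assumptions of Corollary \ref{main}, the complexity of IEP for this oracle equals $T$ up to a factor $O(\Lambda)$.

\section*{Conclusions}

For deterministic methods, high dimension and $\eps\le BR/8$, we found the oracle complexity of IEP up to a factor $\ln(2m)$ in one summand. The estimate provided by relative Lipschitz continuity is optimal when $LR\le B$ and $m\ge\beta^2$. Its quartic term can always be replaced by $LBR^3/\eps^2$. For $\eps\le LR^2/(m\ln^2(2m))$ the complexity is $\Theta(\sqrt{mLR^2/\eps})$.

We do not know whether the factor $\ln(2m)$ is necessary, and our lower bound does not cover randomized methods. The upper bounds concern oracle calls only. Algorithm \ref{alg2} solves an explicit convex program at each step, and Algorithm \ref{alg3} requires exact barycenters.

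\section*{Appendix A. The proof of Theorem \ref{thm_lower}}
\begin{proof}
Replacing $f(x)$ by $f(Rx)/\eps$, we may assume that $R=\eps=1$.

1) We check that Examples \ref{ex1}--\ref{ex3} have the following properties.
\begin{itemize}
\item[(a)] Each $h_i$ is a convex quadratic function whose Hessian has norm at most $\kappa$ and whose linear part has norm at most $\beta$. All $h_i$ vanish at a common point of the unit ball.
\item[(b)] The function $h_i$ depends only on $t,x_{i,1},\dots,x_{i,K}$. For $0\le q\le K$, if $x_{i,j}=0$ for all $j>q$, then $\partial h_i/\partial x_{i,j}=0$ for all $j>q+1$.
\item[(c)] If $x_{i,K}=0$, then $h_i>1$.
\end{itemize}
Property (b) is immediate in all three cases.

In Example \ref{ex1} the common zero is $t=0$, $x_{i,1}=2/\beta$. Its squared norm is $4p/\beta^2\le1$. If $x_{i,1}=0$, then $h_i=2$.

In Example \ref{ex2}, expanding the square shows that the linear part of $h_i$ is $-\beta t$. The Hessian has norm $(4\beta+\kappa)/2\le\kappa$. The common zero is $t=\frac12+\frac2\beta$, $x_{i,1}=4/\sqrt{\beta\kappa}$. Its squared norm is at most $\frac9{16}+\frac14<1$. If $x_{i,1}=0$, then $h_i\ge2$.

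In Example \ref{ex3} the linear part has norm $4\le\beta$. The sum of squares is at most $4(t^2+\sum_{j\ge1}x_{i,j}^2)$, so the Hessian has norm at most $\kappa$. The common zero is $t=\frac12$, $x_{i,j}=1/(2\sqrt{pK})$, of squared norm $\frac12$. If $x_{i,K}=0$, the Cauchy--Schwarz inequality gives
$$
h_i\ge2-4t+\frac{\kappa t^2}{8pK^2}\ge2-4t+8t^2\ge\frac32 .
$$

2) We show that a family with properties (a)--(c) forces at least $pK$ calls when $n\ge2pK+1$. This is the resisting oracle argument of \cite{NY}. For orthonormal vectors $u_0,u_{i,j}\in\RR^n$, define $f_i(x)$ for $i\le p$ by substituting $t=\langle u_0,x\rangle$ and $x_{i,j}=\langle u_{i,j},x\rangle$ in $h_i$. For $p<i\le m$ put $f_i=f_1$. By (a), this is an instance of IEP.

Suppose that a method makes at most $pK-1$ calls on every instance. Fix $u_0$ and choose the other vectors during the run. Each new vector is taken orthogonal to all vectors chosen before it and to all query points so far, including the current one. Let $u_{i,1},\dots,u_{i,q_i}$ be the vectors already chosen for the index $i$; initially $q_i=0$.

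At a query point, the coordinates along all vectors not yet chosen will be zero. Hence all values $f_i(x)$ are determined, and so is the function $f_i$, $i\le p$, whose gradient must be returned. If $q_i<K$, choose $u_{i,q_i+1}$ and increase $q_i$ by one. By (b), the gradient is now determined as well. These answers agree with every later choice of the remaining vectors.

When the method stops, $q_i<K$ for some $i$. Choose the remaining vectors orthogonal also to the output $\widehat x$. This is possible because each vector has to be orthogonal to at most $pK$ other vectors and at most $pK$ points. Then $\langle u_{i,K},\widehat x\rangle=0$, and (c) gives $f(\widehat x)>1$. So the method fails on this instance.

3) It remains to select a family with $T/81\le pK\le T$.

If $\kappa\ge64m$, take Example \ref{ex3} with $p=m$ and $K=\lfloor\sqrt{\kappa/(64m)}\rfloor$. Then $pK\ge\sqrt{m\kappa}/16\ge(m+\sqrt{m\kappa})/18\ge T/18$. Also $pK\le\sqrt{m\kappa}\le\kappa$, so $pK\le T$.

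Now let $\kappa<64m$, so that $m\ge T/9$. If $\kappa<8\beta$, take Example \ref{ex1} with $p=\min\{m,\lfloor\beta^2/4\rfloor\}$. Here
$$\lfloor\beta^2/4\rfloor\ge\beta^2/8\ge\beta(\beta+\kappa)/72 .$$
If $\kappa\ge8\beta$, take Example \ref{ex2} with $p=\min\{m,\lfloor\beta\kappa/64\rfloor\}$. Since $\beta\kappa/64\ge8$, we have
$$\lfloor\beta\kappa/64\rfloor\ge\beta\kappa/72\ge\beta(\beta+\kappa)/81 .$$
In both cases $K=1$ and $T/81\le p\le T$.
\end{proof}

\section*{Appendix B. The proof of Theorem \ref{thm_subgr}}
\begin{proof}
Let $x_*$ minimize $f$ on $X$. Put $\theta=\eps/(2BR)\le\frac12$ and $u=(1-\theta)x_*$.

Fix $k$. Then $g_k=Ax_k+b$, where $h(x)=\frac12x^TAx+b^Tx+c$ is a convex combination of the functions active at $x_k$. In particular, $0\preceq A\preceq LI$ and $\|b\|\le B$. Write $\|x\|_A^2=x^TAx$. Since $(1-\theta)^{-2}\ge1+2\theta$,
$$
h(u)=h(x_*)-\theta\langle b,x_*\rangle-\tfrac12\big((1-\theta)^{-2}-1\big)\|u\|_A^2\le f(x_*)+\frac\eps2-\theta\|u\|_A^2 .
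$$
Moreover, $\frac12\|x_k-u\|_A^2+\theta\|u\|_A^2\ge\frac\theta2\|x_k\|_A^2$, because $\theta\le\frac12$. Therefore
\begin{align*}
\langle g_k,x_k-u\rangle&=h(x_k)-h(u)+\tfrac12\|x_k-u\|_A^2\\
&\ge f(x_k)-f(x_*)-\frac\eps2+\frac\theta2\|x_k\|_A^2 .
\end{align*}
On the other hand, $\|g_k\|^2\le2B^2+2L\|x_k\|_A^2$. The step size satisfies $\eta B^2\le\eps/4$ and $2\eta L\le\theta$. Hence
\begin{align*}
\|x_{k+1}-u\|^2&=\|x_k-u\|^2-2\eta\langle g_k,x_k-u\rangle+\eta^2\|g_k\|^2\\
&\le\|x_k-u\|^2-2\eta\Big(f(x_k)-f(x_*)-\frac{3\eps}4\Big).
\end{align*}
Summing over $k$ and using the convexity of $f$, we get
$$
f(\widehat x)-f(x_*)\le\frac{3\eps}4+\frac{R^2}{2\eta N}\le\eps,
$$
since $N\ge8\beta(\beta+\kappa)=2R^2/(\eta\eps)$.
\end{proof}

\section*{Appendix C. The proof of Theorem \ref{thm_level}}
\begin{proof}
All query points lie in $X$. The set $P$ contains $\{z\in X:f(z)\le0\}$, and $f(x_K)\le U_K=\eps$. So both possible outcomes are correct. We bound the number of steps by following $\Phi^*=\min_P\Phi$.

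1) \emph{The range of $\Phi^*$.} For an affine function $a$, the first identity in \eqref{rel} gives
\begin{equation}\label{slack}
S_k[a](z)=-a(z)+\delta_k+\frac{k-1}2\big(U_{k-1}-a(x_{k-1})\big).\tag{C.1}
\end{equation}
If $a\le f$, the last term is nonnegative: it vanishes for $k=1$, and $f(x_{k-1})\le U_{k-1}$ for $k\ge2$. Applying this to the stored planes, we obtain $S_k[\ell_i]\ge\delta_k\ge\delta_K$ on $P$.

The function $\psi$ is positive, convex and strictly decreasing on $(0,\infty)$, and $S_k[\ell_i]$ is concave. Thus $\Phi$ is finite and strongly convex in a neighborhood of $P$. Initially $\Phi^*=0$, and whenever $P\ne\emptyset$,
\begin{equation}\label{range}
\Phi^*\le\frac{R^2}{2\tau}+m\psi(\delta_K)=\frac{4\kappa}{K+1}+m\ln(1+2K\kappa).\tag{C.2}
\end{equation}

2) \emph{Comparison of consecutive steps.} Consider one step, with minimizer $\bar z$ and query point $y=y_k(\bar z)$. For $i\in J$ put $s_i=S_k[\ell_i](\bar z)$ and $\lambda_i=-\psi'(s_i)>0$. Then
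\begin{equation}\label{compl}
\lambda_is_i=\frac H{H+s_i}\le1,\qquad s_i\ge\delta_k .\tag{C.3}
\end{equation}
The function $\psi\circ S_k[\ell_i]$ is the maximum of the smooth convex functions $\psi\circ S_k[a]$ over the planes $a$ stored for $f_i$. At $\bar z$ the maximum is attained by the planes with $a(y)=\ell_i(y)$, and the corresponding gradients are $\lambda_i\nabla a$. By the optimality condition for $\bar z$, there are convex combinations $a_i$ of these planes such that
$$
\Big\langle\frac{\bar z}\tau+\sum_{i\in J}\lambda_i\nabla a_i,\ z-\bar z\Big\rangle\ge0\qquad\forall z\in P .
$$
Note that $a_i\le\ell_i\le f_i$ on $\RR^n$ and $a_i(y)=\ell_i(y)$. Hence $s_i-S_k[a_i](z)=\langle\nabla a_i,z-\bar z\rangle$, and for $z\in P$
\begin{equation}\label{opt}
\frac{\|z\|^2}{2\tau}+\sum_{i\in J}\Big(\psi(s_i)+\lambda_i\big(s_i-S_k[a_i](z)\big)\Big)\ge\Phi^*+\frac{\|z-\bar z\|^2}{2\tau}.\tag{C.4}
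\end{equation}

Suppose that the algorithm makes another call after this step, and mark the updated objects by primes. Then $P'\subset P$, $J'\supset J$ and $\ell_i'\ge\ell_i$. For $i\in J$ let $a_i'$ be any affine function with $a_i'\le\ell_i'$. By the convexity of $\psi$, on $P'$ we have
$$
\psi\big(S_{k'}[\ell_i']\big)\ge\psi(s_i)+\lambda_i\big(s_i-S_{k'}[\ell_i']\big)\ge\psi(s_i)+\lambda_i\big(s_i-S_{k'}[a_i']\big).
$$
A term of $\Phi'$ with an index outside $J$ is positive. Together with \eqref{opt}, this gives for all $z\in P'$
\begin{equation}\label{key}
\Phi'(z)\ge\Phi^*+\frac{\|z-\bar z\|^2}{2\tau}+\sum_{i\in J}\lambda_i\big(S_k[a_i](z)-S_{k'}[a_i'](z)\big).\tag{C.5}
\end{equation}

3) \emph{A null step with $j\notin J$ does not decrease $\Phi^*$.} Here $k'=k$, and it suffices to take $a_i'=a_i$ in \eqref{key}.

4) \emph{A null step with $j\in J$ increases $\Phi^*$ by at least $\frac14$.} Let $a_j'$ be the new plane, and let $a_i'=a_i$ for $i\ne j$. Put
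$$
v=\frac{f_j(y)-a_j(y)}{\alpha_k},\qquad q=\nabla f_j(y)-\nabla a_j .
$$
The sum in \eqref{key} equals $\lambda_j(v+\langle q,z-\bar z\rangle)$. By \eqref{coco}, $\|q\|^2\le2L\alpha_kv$. Minimizing the right side of \eqref{key} over $z\in\RR^n$, we find that $\Phi^*$ increases by at least
$$
\lambda_jv-\frac\tau2\lambda_j^2\|q\|^2\ge\lambda_jv\,(1-\tau L\alpha_k\lambda_j)\ge\frac{\lambda_jv}2 .
$$
The last inequality uses $\lambda_j\le1/\delta_k$, which follows from \eqref{compl}, and \eqref{rel}.

Since $f_j(y)>U_k$, we have $v>s_j$. Since $j\in J$, some stored plane is tangent to $f_j$ at a point of $X$. Smoothness then gives
$$f_j(y)-a_j(y)=f_j(y)-\ell_j(y)\le2LR^2,$$
so $v\le LR^2(k+1)\le H$. Thus $s_j<H$, and \eqref{compl} yields $\lambda_jv\ge\lambda_js_j\ge\frac12$.

5) \emph{A serious step decreases $\Phi^*$ by at most $m$.} Here $k'=k+1$ and $x_k=y$. Take $a_i'=a_i$. We have $U_k-a_i(x_k)=\alpha_ks_i$ and $\delta_{k+1}\le\delta_k$. By \eqref{slack} and the nonnegativity of its last term,
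$$
S_{k+1}[a_i](z)-S_k[a_i](z)\le\frac k2\,\alpha_ks_i\le s_i .
$$
By \eqref{compl}, the sum in \eqref{key} is at least $-\sum_{i\in J}\lambda_is_i\ge-m$.

6) \emph{The number of calls.} Suppose that the algorithm makes at least $N$ calls. Among the first $N-1$ steps, at most $K-1$ are serious and at most $m$ are null steps with a new index. Let $N_0$ be the number of the others. By 3)--5), at the $N$-th call $\Phi^*\ge N_0/4-m(K-1)$. Comparing this with \eqref{range}, we obtain
$$
N\le K+m+N_0\le K+m+4m(K-1)+\frac{16\kappa}{K+1}+4m\ln(1+2K\kappa).
$$
Put $r=\sqrt{\kappa/m}$. Then $r\le K\le1+r$ and $mr=\kappa/r=\sqrt{m\kappa}$. Also
$$1+2K\kappa\le1+2mr^2(1+r)\le2m(1+r)^3,$$
so the logarithm is at most $\ln(2m)+3r$. Therefore
$$
N\le(1+4+16+12)\sqrt{m\kappa}+1+m+4m\ln(2m)\le33\sqrt{m\kappa}+7m\ln(2m).
$$
\end{proof}

\section*{Appendix D. The proof of Corollary \ref{cor_min}}
\begin{proof}
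Query the origin. Then repeatedly query a minimizer over $X$ of the maximum of all tangent planes obtained so far, until an index is returned for the second time. This takes at most $m+1$ calls. Let $y$ be the last query point and let $l$ be the value at $y$ of the model that it minimizes. Then $l\le\min_Xf$. Smoothness of the repeated function gives $f(y)\le l+2LR^2$.

Suppose now that we have a number $l\le\min_Xf$ and a point of $X$ with value at most $l+\Delta$, where $\Delta>\eps$. Apply Algorithm \ref{alg2} to $f-l-\Delta/3$ with accuracy $\Delta/3$. It either finds a point with value at most $l+2\Delta/3$ or shows that $l+\Delta/3$ is a lower bound. In both cases $\Delta$ can be replaced by $2\Delta/3$.

Starting from $\Delta=2LR^2$, we reach $\Delta\le\eps$ after $O(\ln(2+\kappa))$ runs. A run costs at most $33\sqrt{3mLR^2/\Delta}+7m\ln(2m)$ calls. The first terms form a geometric progression with sum $O(\sqrt{m\kappa})$.
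\end{proof}

\section*{Appendix E. The proof of Theorem \ref{thm_gauss}}
\begin{proof}
We use three known facts.
\begin{itemize}
\item[(i)] A half-space containing the barycenter of a log-concave probability density has probability at least $1/e$ \cite[Lemma~5.12]{LV}.
\item[(ii)] For a centered Gaussian vector $(\xi_1,\dots,\xi_s)$ and numbers $c_j\ge0$, one has $\Pr(|\xi_j|\le c_j\ \forall j)\ge\prod_j\Pr(|\xi_j|\le c_j)$ \cite{Sidak}.
\item[(iii)] If $C=-C$ is a Borel set, then $\Gamma(x+C)\ge e^{-\|x\|^2/(2\sigma^2)}\Gamma(C)$. This follows by averaging the density over the points $x+w$ and $x-w$.
\end{itemize}

Since $\kappa\ge1$, we have $\Lambda\ge2$ and $K+1\le2+\sqrt\kappa\le3\kappa$. Hence $\sigma^2=R^2(K+1)/(16\kappa)\le R^2/4$.

Consider the moment just after the $M$-th cut. For each stage $k$ started so far put $y_k^*=y_k(x_*)$. Then $\|y_k^*\|\le2R$. By convexity and \eqref{rel},
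$$
f(y_k^*)\le(1-\alpha_k)U_{k-1}=U_k-\alpha_k\delta_k .
$$

1) \emph{Every cut leaves a margin around $x_*$.} Consider a cut made after a query at $y=y_k(\bar z)$, so that $f(y)>U_k$. Write $g=\nabla h(y)$, where $h$ is a convex combination of the functions active at $y$, and put $q=g-\nabla h(y_k^*)$. Let $a$ be the tangent plane of $h$ at $y$. By \eqref{coco} at the point $y_k^*$,
$$
\alpha_k\langle g,\bar z-x_*\rangle=a(y)-a(y_k^*)\ge f(y)-h(y_k^*)+\frac{\|q\|^2}{2L}\ge\alpha_k\delta_k+\frac{\|q\|^2}{2L}.
$$
The inequality between the arithmetic and geometric means and \eqref{rel} now give
\begin{equation}\label{margin}
\langle g,\bar z-x_*\rangle\ge\frac{\delta_k}2+\|q\|\sqrt{\frac{\delta_k}{L\alpha_k}}\ge\frac\eps4+2\sigma\|q\| .\tag{E.1}
\end{equation}
For a cut with $g=\bar z$ and $\|\bar z\|>2R$, put $q=g$. Then
\begin{equation}\label{margin2}
\langle g,\bar z-x_*\rangle\ge R\|q\|\ge2\sigma\|q\| .\tag{E.2}
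\end{equation}
In both cases $g\ne0$. By (i), the set $P$ keeps positive measure, and
$$\Gamma(P)\le(1-1/e)^M .$$

2) \emph{A lower bound for $\Gamma(P)$.} Let $C$ be the set of $w\in\RR^n$ such that
$$
|\langle\nabla f_i(y_k^*),w\rangle|\le\frac\eps4
$$
for all $i$ and all stages $k$ started so far, and such that $|\langle q,w\rangle|\le2\sigma\|q\|$ for the vector $q$ of each of the $M$ cuts. The vector $\nabla h(y_k^*)$ in 1) is a convex combination of the vectors $\nabla f_i(y_k^*)$. Therefore \eqref{margin} and \eqref{margin2} show that $\langle g,x_*+w-\bar z\rangle\le0$ for every cut and every $w\in C$. In other words, $x_*+C\subset P$.

Let $\xi$ be a standard normal variable. Each of the $M$ conditions of the second kind has probability at least $\Pr(|\xi|\le2)>0.95$. There are at most $mK$ conditions of the first kind, and for them
$$\sigma\|\nabla f_i(y_k^*)\|\le\frac R2(B+2LR)=\frac\eps2(\beta+2\kappa).$$
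Since $\Pr(|\xi|\le r)\ge r/2$ for $0\le r\le1$, each has probability at least $1/(4\beta+8\kappa)=e^{-\Lambda}$. By (ii) and (iii),
$$
\Gamma(P)\ge0.95^M\exp\Big(-\frac{8\kappa}{K+1}-mK\Lambda\Big).
$$

3) \emph{The number of calls.} We have $\ln\frac{0.95}{1-1/e}>0.4$. Comparing the two bounds on $\Gamma(P)$ and using the choice of $K$, we get
$$
0.4M\le\frac{8\kappa}{K+1}+mK\Lambda\le9\sqrt{m\kappa\Lambda}+m\Lambda .
$$
Thus the number of cuts is bounded. Every call leads either to a cut or to the end of a stage. So the algorithm stops, with $f(x_K)\le U_K=\eps$, after at most
$$
K+22.5\sqrt{m\kappa\Lambda}+2.5m\Lambda\le24\sqrt{m\kappa\Lambda}+3m\Lambda
$$
calls.
\end{proof}

\end{document}
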